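# A universal constant governs how many exponentials the transfer kernel of an unbranched cable segment requires

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sparse Green's function formalism simulates a dendritic tree by replacing each of its kernels with a sum of $L$ exponentials. We study how small the error, measured uniformly over all frequencies, can be made. For equally spaced inputs on a uniform passive cable, we prove that the least error for the transfer kernel lies between $\rho^{L+1}$ and $\rho^L$ for all large $L$. Here $\rho=1/7.459\ldots$ is the elliptic nome of modulus $\sqrt8/3$. The same geometric rate holds for the transfer admittance of any unbranched segment that is stable under voltage clamp, with arbitrary taper and finitely many linearized gating variables whose time constants do not vary along it. On passive trees of cylinders with a common time constant, the rate for the original transfer kernels can be slower. We bound the loss by a logarithm of a ratio of lengths, and show that this order is attained.

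## 1 Introduction

A neuron that behaves linearly between $n$ input locations can be simulated without discretizing space. Wybo, Boccalini, Torben-Nielsen and Gewaltig (2015) showed that, in the Laplace domain, the voltages and input currents satisfy

$$V_i=f_iI_i+\sum_{j\sim i}h_{ij}V_j,\tag{1}$$

where $j$ runs over the nearest neighbors of $i$. This sparse Green's function (SGF) formalism has $3n-2$ kernels when the locations are well chosen. Each kernel is then approximated by a sum of $L$ exponentials, using vector fitting (Gustavsen and Semlyen, 1999).

The number of kernels is thus known exactly. The other factor in the cost, $L$, is found by trial, and those authors note that vector fitting gives no estimate of it. We ask how large $L$ has to be. With $\|k\|=\sup_{\omega\in\mathbb R}|k(\mathrm i\omega)|$, put

$$E_L(k)=\inf\Big\|k(s)-\sum_{l=1}^L\frac{\gamma_l}{s-\alpha_l}\Big\|,\qquad \gamma_l,\alpha_l\in\mathbb C,\quad \operatorname{Re}\alpha_l<0 .$$

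Up to normalization and sampling of frequencies, this is the error by which they judge a fit.

The natural lower bounds for $E_L$ are Hankel singular values. For broad classes of parabolic systems these decay faster than any power (Opmeer, 2010), and bounds of the form $e^{-c\sqrt L}$ are available (Grubišić and Kressner, 2014; Opmeer, 2015). Explicit exponential sums for the heat kernel were built by Jiang, Greengard and Wang (2015).

Exact rates are rarer. The model result concerns $e^{-x}$ on a half-line, where the rate is Halphen's constant $H=1/9.289\ldots$ (Gonchar and Rakhmanov, 1989) and the error is asymptotic to $2H^{L+1/2}$ (Aptekarev, 2002). Recent work treats $\varphi$-functions (Schmelzer, 2026) and sectors (Xue and Zhang, 2026). The rates of Baratchart, Stahl and Yattselev (2024) require analyticity across the boundary of the region of approximation. Cable kernels lack this, since their poles accumulate at $s=\infty$. We know of no exact rate even for $1/\cosh\sqrt s$, the transfer function of a rod heated at one end and observed at the other.

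In this work we show that the cable has its own analogue of Halphen's constant:

$$\rho=e^{-\kappa}=0.13406\ldots,\qquad \kappa=\pi\,\frac{\mathbf K(1/3)}{\mathbf K(\sqrt8/3)}=2.00945\ldots,\tag{2}$$

where $\mathbf K$ is the complete elliptic integral of the first kind as a function of the modulus.

First, for equally spaced inputs on a uniform passive cable, we find the Hankel singular values of $h_{ij}$ up to a factor $1+o(1)$. This fixes the required $L$ to within one when the tolerance is small (Theorem 1). Second, we prove that $\rho$ is also the rate for the transfer admittance of any unbranched segment that satisfies assumption (i) below and is stable under voltage clamp (Theorem 2). Finally, we show that the kernels $h_{ij}$ themselves can converge arbitrarily more slowly, and we find the worst-case order on passive trees of cylinders (Theorem 3).

### The system of equations

Away from the inputs, the voltage on each edge of a finite tree satisfies

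$$\partial_x\big(p(x)\,\partial_xV\big)=y(x,s)V,\qquad y(x,s)=c(x)s+g(x)+\sum_\beta\frac{w_\beta(x)}{1+\tau_\beta s}.\tag{3}$$

The sum describes linearized (quasi-active) channels. We assume:

(i) that $p,c,g,w_\beta$ are real, bounded and measurable, that $p$ and $c$ are bounded below by positive constants, and that the $\tau_\beta$ are finitely many positive constants;

(ii) that voltage is continuous and current is conserved at the nodes, and that the leaves are sealed.

In a *passive tree of cylinders*, $w_\beta=0$, the functions $p,c,g$ are positive constants on each edge, and $c/g$ is the same on all edges. We then measure time in units of $c/g$ and lengths electrotonically. Equation (3) becomes $V''=q^2V$ with $q=\sqrt{1+s}$, and edge $e$ has a weight $b_e>0$ in the current balance.

Let $G$ be the Green's matrix of the input locations. Then $f_i=1/(G^{-1})_{ii}$ and $h_{ij}=f_ik_{ij}$, where $k_{ij}=-(G^{-1})_{ij}$. So (1) can be written, with the same number of convolutions, as

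$$V_i=f_i\Big(I_i+\sum_{j\sim i}k_{ij}V_j\Big).\tag{4}$$

We call two nearest neighbors a *link* if no branch point lies strictly between them. Let $[0,\ell]$ be the segment joining them, and let $u$ solve (3) with $u(0)=0$ and $(pu')(0)=1$. The entry $k_{ij}$ is the current that leaves this segment at $i$ when $V_i=0$ and $V_j=1$. Hence

$$k_{ij}(s)=1/u(\ell,s).\tag{5}$$

All pairs of nearest neighbors become links once the branch points on paths between inputs are added as locations.

## 2 Methods

### Exponential sums and Hankel operators

**Notation 1.** A kernel and its Laplace transform share one letter. The operator $\Gamma_kf(t)=\int_0^\infty k(t+t')f(t')\,dt'$ on $L^2(0,\infty)$ has singular values $\sigma_0(k)\ge\sigma_1(k)\ge\cdots$. We put $\pi_N(k)=\sigma_0\cdots\sigma_{N-1}$. A rational function is *stable* if it is bounded on $\operatorname{Re}s\ge0$.

We use two known facts. First, if $k(t)\in L^1\cap L^2$ has summable singular values, then

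$$\sigma_L(k)\le E_L(k)\le2\sum_{m\ge L}\sigma_m(k).\tag{6}$$

The left inequality holds because $L$ exponentials give an operator of rank at most $L$. The right one is the error bound for balanced truncation (Glover, Curtain and Partington, 1988; Guiver and Opmeer, 2014). Repeated poles can be separated by a small perturbation.

Second, if $r$ is stable and of degree at most $D$, then

$$\sigma_{m+D}(k')\le\|r\|\,\sigma_m(k)+\|k'-rk\|.\tag{7}$$

Indeed, by Adamjan, Arov and Krein (1971), $\sigma_m(k)$ is the distance in $\|\cdot\|$ from $k$ to the functions that are bounded and holomorphic in $\operatorname{Re}s<0$ apart from at most $m$ poles. Multiplication by $r$ adds at most $D$ poles.

The quantities $\sigma_m$ and $E_L$ are unchanged when $s$ is multiplied by a positive constant.

### A ring domain and its modulus

**Definition 1.** We put

$$\mathcal D=\{re^{\mathrm i\vartheta}:|\vartheta|\le\pi,\ 0\le r<e^{|\vartheta|}\},\qquad \Omega=\{w\in\mathcal D:-1/w\in\mathcal D\}.$$

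The boundary of $\mathcal D$ consists of two spiral arcs, which meet in corners at $1$ and $-e^\pi$.

**Lemma 1.** *There is a conformal map $\Theta$ of $\Omega$ onto $\{\rho<|z|<1\}$ that commutes with conjugation, takes $\partial\mathcal D$ to the unit circle, and satisfies $\Theta(-1/w)=-\rho/\Theta(w)$. Its derivative has a square root that is positive on $\Omega\cap\mathbb R$.*

*Proof.* The map $\zeta=\log w$ takes the upper half of $\Omega$ onto the parallelogram with vertices $-\pi,\ 0,\ \pi+\mathrm i\pi,\ \mathrm i\pi$. Its angles are $\pi/4$ and $3\pi/4$, and its slanted sides are $\sqrt2$ times as long as its horizontal ones.

For $0<\mu<1$, the Schwarz–Christoffel integral

$$\int_0^t t^{-3/4}(1-t)^{-1/4}(1-\mu t)^{-3/4}\,dt$$

maps the upper half-plane onto a parallelogram with these angles. Write $F={}_2F_1(\tfrac14,\tfrac34;1;\cdot)$. By Euler's integral, the images of $(0,1)$ and $(-\infty,0)$ have lengths $\pi\sqrt2F(\mu)$ and $\pi\sqrt2F(1-\mu)$. Ramanujan's identity (Berndt, Bhargava and Garvan, 1995) reads

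$$F\Big(1-\Big(\frac{1-x}{1+3x}\Big)^2\Big)=\sqrt{1+3x}\,F(x^2),\qquad 0<x<1.$$

At $x=1/3$ it gives $F(8/9)=\sqrt2F(1/9)$. So $\mu=1/9$ yields our parallelogram.

The integral $\int_0^t\big(t(1-t)(1-t/9)\big)^{-1/2}dt$ maps the same half-plane onto a rectangle of width $2\mathbf K(1/3)$ and height $2\mathbf K(\sqrt8/3)$. After scaling, we have a vertex-preserving conformal map of the parallelogram onto $(-\kappa,0)\times(0,\pi)$. Call it $\log\Theta$, and extend $\Theta$ by reflection.

The half-turn $\zeta\mapsto\mathrm i\pi-\zeta$ corresponds to the half-turn of the rectangle, which gives the functional equation. Finally, $d\log\Theta/d\zeta$ is a positive multiple of $\big(t(1-t/9)/(1-t)\big)^{1/4}$. Its logarithm and $\log\Theta-\zeta$ are both real on the two horizontal sides. Their sum is a logarithm of $\Theta'$ that is real on $\Omega\cap\mathbb R$. ∎

**Notation 2.** For $m\in\mathbb Z$, let $e_m=\Theta^m\sqrt{\Theta'}$. These functions form an orthonormal basis of $L^2(\partial\mathcal D,|dw|/2\pi)$, and $|e_m|=|e_0|$ on $\partial\mathcal D$. For $\rho<r\le1$, let $\mathcal D_r$ be the interior of the curve $|\Theta|=r$. A function $\Phi$ holomorphic in $\mathcal D_r$ has a Laurent expansion $\sum_{m\in\mathbb Z}c_m(\Phi)e_m$ in $\rho<|\Theta|<r$. Its Taylor coefficients at $0$ are written $\Phi_\nu$.

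Lemma 1 gives $e_m(-1/w)/w=(-1)^m\rho^{m+1/2}e_{-m-1}(w)$. For a curve in $\Omega$ that winds once around $0$, it follows that

$$[\Phi,\Psi]:=\frac1{2\pi\mathrm i}\oint\Phi(w)\Psi(-1/w)\frac{dw}{w}=\sum_{m\in\mathbb Z}(-1)^m\rho^{m+1/2}c_m(\Phi)c_m(\Psi).\tag{8}$$

If $\Psi$ is a polynomial, or if both functions are entire, this also equals $\sum_\nu(-1)^\nu\Phi_\nu\Psi_\nu$.

The next lemma uses a gluing construction due to Erokhin (1968).

**Lemma 2.** *Let $r,r'\in(\rho,1]$. For any sequence with $\sum_{m\ge0}|c_m|^2r^{2m}<\infty$, exactly one $\Phi$ holomorphic in $\mathcal D_r$ has $c_m(\Phi)=c_m$ for all $m\ge0$. It satisfies*

$$\sum_{m<0}|c_m(\Phi)|^2r'^{2m}\le C(r,r')\sum_{m\ge0}|c_m|^2r^{2m}.$$

*Proof.* Glue $\mathcal D$ to $\{|z|>\rho\}\cup\{\infty\}$ along $\Omega$ by means of $\Theta$. The result is a sphere. Uniformizing it gives univalent maps $\chi_1$ on $\mathcal D$ and $\chi_2$ on $|z|>\rho$, with $\chi_1=\chi_2\circ\Theta$ and $\chi_2(\infty)=\infty$.

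Let $v(z)=\sum_{m\ge0}c_mz^m$, and regard $v/\sqrt{\chi_2'}$ as a function of $\chi_2$. Cauchy's formula splits it uniquely as $v_+-v_-$. Here $v_+$ is holomorphic in $\chi_1(\mathcal D_r)$, while $v_-$ is holomorphic in $\chi_2(\{|z|>\rho\})$ and vanishes at infinity.

Take $\Phi=(v_+\circ\chi_1)\sqrt{\chi_1'}$. In the variable $z=\Theta(w)$,

$$\Phi/\sqrt{\Theta'}=v+(v_-\circ\chi_2)\sqrt{\chi_2'},$$

and the last term has only negative powers of $z$. Conversely, every admissible $\Phi$ gives such a splitting, which proves uniqueness. The bound follows by writing $v_-$ as a Cauchy integral over the image of $|z|=r''$, with $\rho<r''<\min(r,r')$. ∎

Let $\mathcal E$ be the Smirnov space $E^2(\mathcal D)$. Since $\partial\mathcal D$ is piecewise smooth without cusps, $\mathcal E$ is the closure of the polynomials in $L^2(\partial\mathcal D,|dw|/2\pi)$ (Duren, 1970, Chapter 10). By Lemma 2,

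$$P:\mathcal E\to\ell^2,\qquad P\Phi=(c_m(\Phi))_{m\ge0},$$

is an isomorphism. With $\delta_m$ the unit vectors of $\ell^2$, the lemma also gives $\|P^{-1}\delta_m-e_m\|_{L^2(\partial\mathcal D)}\to0$.

### Equally spaced input locations

Suppose that an input on a uniform passive cable has two neighbors, both at distance $\ell$. Its transfer kernels are then (Wybo et al., 2015)

$$h(s)=\frac{\sinh q\ell}{\sinh2q\ell}=\frac1{2\cosh(\ell\sqrt{1+s})}.\tag{9}$$

We work with a slightly larger family. Let $x_\nu=\nu+\tfrac12$, $a\ge0$ and $0<\theta\le\pi$. Define

$$h_\theta(s)=\frac{\cosh((\pi-\theta)\sqrt{s+a})}{\cosh(\pi\sqrt{s+a})},\qquad\text{so that}\qquad h_\theta(t)=\frac2\pi\sum_{\nu\ge0}x_\nu\sin(x_\nu\theta)\,e^{-(x_\nu^2+a)t}.$$

For $f\in L^2(0,\infty)$ with Laplace transform $\hat f$, put

$$Tf(w)=\sum_{\nu\ge0}\sqrt{x_\nu/\pi}\;\hat f(x_\nu^2+a)\,w^\nu .$$

If $f$ vanishes near $0$ and $f'\in L^2(0,\infty)$ is a second function, termwise integration gives

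$$\int_0^\infty f'\,\Gamma_{h_\theta}f\,dt=2\sum_\nu\sin(x_\nu\theta)\,(Tf)_\nu(Tf')_\nu.\tag{10}$$

**Lemma 3.** *The operator $T$ is bounded and maps $L^2(0,\infty)$ onto $\mathcal E$. The operator $A=PT$ satisfies $(AA^*-I)\delta_m\to0$.*

*Proof.* See appendix A. ∎

**Lemma 4.** *Let $d_m=d_0\rho^m>0$, $\Delta=\operatorname{diag}(\sqrt{d_m})$ and $J=\operatorname{diag}((-1)^m)$ on $\ell^2$. Let $R$ be compact, with $S=J+R$ invertible. Let $W$ be bounded, positive and invertible, with $(W-I)\delta_m\to0$. Then the singular values of $X=W^{1/2}\Delta S\Delta W^{1/2}$ satisfy $\sigma_m(X)/d_m\to1$.*

*Proof.* See appendix B. ∎

**Theorem 1.** *For every $a\ge0$, $\sigma_L(h_\pi)=(2+o(1))\rho^{L+1/2}$ as $L\to\infty$. For every $\ell>0$, the kernel (9) satisfies*

$$\sigma_L(h)=(1+o(1))\,\rho^{L+1/2},\qquad \rho^{L+1}<E_L(h)<\rho^L\quad\text{for all large }L.$$

*Proof.* Take $\theta=\pi$ in (10). By density, the bilinear form of $\Gamma_{h_\pi}$ is $2[Tf,Tf']$. All our maps commute with conjugation. Hence $\Gamma_{h_\pi}=A^*BA$, where $B$ is the real symmetric matrix of $2[\cdot,\cdot]$ in the coordinates $(c_m)_{m\ge0}$.

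Put $d_m=2\rho^{m+1/2}$. By (8), $B=\Delta(J+R)\Delta$, where $R$ collects the terms with $m<0$. Lemma 2, with $r=\rho^{3/4}$ and $r'=\rho^{1/2}$, gives

$$|\langle Rz,z'\rangle|\le C\Big(\sum_m\rho^{m/2}|z_m|^2\Big)^{1/2}\Big(\sum_m\rho^{m/2}|z'_m|^2\Big)^{1/2}.$$

So $R$ is compact.

Suppose that $(J+R)z=0$ with $z\in\ell^2$. By Lemma 2, the sequence $\Delta^{-1}z$ belongs to a function $\Phi$ holomorphic in $\mathcal D_{\sqrt\rho}$. By (8), $[\Phi,\Psi]=0$ for every polynomial $\Psi$. Thus all Taylor coefficients of $\Phi$ vanish, and $z=0$. The Fredholm alternative shows that $J+R$ is invertible.

Since $A$ is onto, $W=AA^*$ is invertible, and $A=W^{1/2}U$ with $UU^*=I$. So $\Gamma_{h_\pi}$ has the same singular values as $W^{1/2}BW^{1/2}$. Lemmas 3 and 4 give the first claim.

The kernel (9) is $h_\pi/2$ with $a=\ell^2/\pi^2$ and $s$ rescaled. The bounds on $E_L$ follow from (6), since $\sqrt\rho>\rho$ and $2\sqrt\rho/(1-\rho)<0.85$. ∎

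**Corollary 1. Number of exponentials.** *For the kernel (9) and all sufficiently small $\epsilon$, the least $L$ with $E_L(h)\le\epsilon$ is $\ln(1/\epsilon)/\kappa$, rounded either up or down.*

*Proof.* Let $\xi=\ln(1/\epsilon)/\kappa$. Then $E_{\lceil\xi\rceil}<\rho^{\xi}=\epsilon<E_{\lfloor\xi\rfloor-1}$. ∎

**Remark 1.** On a passive tree of cylinders, suppose that every edge at $i$ is a uniform link of the same length $\ell$. Then $h_{ij}=b_{ij}/(\sum_eb_e\cosh q\ell)$, and Theorem 1 applies up to a constant factor.

### Arbitrary unbranched segments

We now show that the rate depends only on the growth of the poles. The proof compares products of singular values, a device used in rational approximation by Parfenov (1986), and relies on total positivity (Karlin, 1968).

**Lemma 5.** *Let $k(s)=\prod_{\nu\ge0}(1+s/\lambda_\nu)^{-1}$, where $\lambda_\nu>0$ and $\lambda_\nu/\nu^2$ has a finite positive limit. Then $\sigma_N(k)^{1/N}\to\rho$.*

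*Proof.* We first prove a comparison inequality. Let $k'$ arise from $k$ by lowering finitely many $\lambda_\nu$ to values $\lambda_\nu'>0$. We claim that

$$\pi_N(k)\le\pi_N(k')\prod_\nu(\lambda_\nu/\lambda_\nu')^N.\tag{11}$$

The number $\pi_N(k)$ is the norm of the $N$th exterior power of $\Gamma_k$. This is the integral operator on increasing $N$-tuples with kernel $\det k(t_i+t'_l)$. Up to a fixed sign, that kernel is $\det k(\xi_i-\xi_l')$, with increasing tuples $\xi_i=t_i$ and $\xi'_l=-t'_{N+1-l}$.

For a single factor $\lambda e^{-\lambda t}1_{t>0}$, the determinant equals

$$\lambda^Ne^{-\lambda\sum_i(\xi_i-\xi_i')}\;1\{\xi_1'<\xi_1\le\xi_2'<\xi_2\le\cdots\le\xi'_N<\xi_N\}.$$

It is nonnegative, and it decreases in $\lambda$ after division by $\lambda^N$. By the Cauchy–Binet formula, convolution of kernels corresponds to composition of these determinants. The unchanged factors therefore contribute a nonnegative determinant, being a limit of finite convolutions. So the analogue of (11) holds pointwise between nonnegative integral kernels, and (11) follows.

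Rescale so that $\lambda_\nu/x_\nu^2\to1$, and fix $\delta\in(0,\tfrac12)$. Choose, in this order:

- $\vartheta\le\frac14$ with $(2\vartheta)^\delta\le e^{-6}$;
- an integer $b$ with $2^{-b\sqrt\vartheta/4}\le e^{-6}$;
- $\eta\le\frac14$ with $C_0\eta b\le\delta$, where $C_0\ge1$ is the absolute constant below;
- $\nu_0$ with $|\ln(\lambda_\nu/x_\nu^2)|\le\eta$ for all $\nu\ge\nu_0$.

Let $k_\pm$ arise from $k$ by replacing $\lambda_\nu$ with $e^{\pm\eta}x_\nu^2$ for $\nu_0\le\nu<bN$. Let $k^0_\pm$ arise by making this replacement for all $\nu\ge\nu_0$. Then $k^0_\pm$ is a rescaling of $1/\cosh\pi\sqrt s$, times a fixed stable rational function with stable reciprocal. Theorem 1 and (7) give $\sigma_m(k_\pm^0)\asymp\rho^m$, with constants independent of $N$.

The quotient $M=k_\pm/k^0_\pm$ involves only the indices $\nu\ge bN$. On the disc $|s|\le s_1=(bN)^2/4$, summing over these indices gives

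$$|\log M|\le C_0\eta bN\le\delta N.$$

Put $z=s/(s+s_1)$. The disc $|z|\le\frac12$ corresponds to part of $|s|\le s_1$, and $|z|\le1$ when $\operatorname{Re}s\ge0$. Let $r$ be the Taylor polynomial of $M$ in $z$, of degree $D=\lfloor\delta N\rfloor$. By Cauchy's estimates, $\|r\|\le2e^{2\delta N}$.

On the imaginary axis all factors of our products have modulus at most $1$. There are two cases.

- If $|s|\le\vartheta s_1$, then $|z|\le\vartheta$, so $|M-r|\le2e^{\delta N}(2\vartheta)^{D+1}$.
- If $|s|\ge\vartheta s_1$, the factors with $\nu_0\le\nu<bN\sqrt\vartheta/4-1$ have modulus at most $\frac12$. So $k_\pm$ and $k^0_\pm$ are $O(e^{-6N})$.

Hence $\|k_\pm-rk_\pm^0\|=O(e^{-5N})=o(\rho^{2N})$. The same argument for $1/M$ exchanges the roles of $k_\pm$ and $k_\pm^0$. Using (7) in both directions, and $\sigma_m\le1$ for $m<D$, we get

$$|\ln\sigma_m(k_\pm)+\kappa m|\le5\delta N+O(1)\qquad(0\le m\le N).$$

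By (11),

$$e^{-2\eta bN^2}\pi_N(k_+)\le\pi_N(k)\le e^{2\eta bN^2}\pi_N(k_-).$$

As $\delta$ is arbitrary, $\ln\pi_N(k)=-\kappa N^2/2+o(N^2)$. Finally, monotonicity of the singular values gives

$$\pi_{N+N'}/\pi_N\le\sigma_N^{N'}\le\pi_N/\pi_{N-N'}.$$

Take $N'=\lceil\delta N\rceil$, let $N\to\infty$, and then let $\delta\to0$. ∎

**Theorem 2.** *Let a link satisfy assumption (i), and suppose that $u(\ell,s)\ne0$ for $\operatorname{Re}s\ge0$. Then its kernel (5) satisfies*

$$\lim_{L\to\infty}E_L(k_{ij})^{1/L}=\lim_{L\to\infty}\sigma_L(k_{ij})^{1/L}=\rho .$$

**Remark 2.** The condition on $u$ says that the segment is stable when both ends are clamped. At a zero of $u(\ell,\cdot)$,

$$\int_0^\ell\big(p|u'|^2+y|u|^2\big)\,dx=0.\tag{12}$$

Taking real parts shows that the condition holds whenever $g\ge0$ and all $w_\beta\ge0$.

*Proof of Theorem 2.* The function $U(s)=u(\ell,s)$ is holomorphic away from the points $-1/\tau_\beta$. Gronwall's inequality, applied to $|s|^{1/2}|u|+|pu'|$, gives $|U(s)|\le Ce^{C\sqrt{|s|}}$ for large $|s|$.

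Choose $s_0$ so large that, for $|s|>s_0$, we have $\operatorname{Im}y/\operatorname{Im}s\ge c/2$ off the real axis and $\partial_sy\ge c/2$ on it. By (12), the zeros of $U$ in $|s|>s_0$ are real, and hence negative. They are simple, because at a zero

$$-(pu')(\ell)\,U'(s)=\int_0^\ell u^2\,\partial_sy\,dx\ne0.$$

For real $s<-s_0$ we have $c(s-C)\le y\le c(s+C)$. The Prüfer angle at $\ell$ is monotone in $s$, and by Sturm comparison it lies between the angles for these two bounds. The Dirichlet eigenvalues of $-(pu')'=\lambda cu$ have counting function asymptotic to $\pi^{-1}\sqrt\lambda\int_0^\ell\sqrt{c/p}\,dx$ (Atkinson and Mingarelli, 1987). So the zeros $-\lambda_\nu$ of $U$ in $|s|>s_0$ satisfy the hypothesis of Lemma 5.

Put $U_\infty=\prod_\nu(1+s/\lambda_\nu)$ and $M=U/U_\infty$. In $|s|>s_0$ the function $M$ has no zeros, so $M=s^me^{\psi(s)}$ with $m\in\mathbb Z$ and $\psi$ holomorphic. The minimum modulus estimate for canonical products gives $\operatorname{Re}\psi\le|s|^{3/4}$ on a sequence of circles tending to infinity. Hence $\psi$ is holomorphic at infinity.

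After inserting or deleting $|m|$ factors of $U_\infty$, we may assume that $m=0$. Now $M$ is holomorphic on the sphere outside finitely many points of $\operatorname{Re}s<0$. It is bounded away from zero on $\operatorname{Re}s\ge0$.

Truncating the principal parts of $M$ gives stable rational functions $r_D$, of degree at most $D$, with $\|M-r_D\|^{1/D}\to0$. For large $D$ the function $1/r_D$ is stable too, and $\|1/M-1/r_D\|^{1/D}\to0$. We have $k_{ij}=M^{-1}U_\infty^{-1}$. Apply (7) in both directions with $D=\lfloor\delta L\rfloor$, use Lemma 5 for $U_\infty^{-1}$, and let $\delta\to0$. This gives the limit for $\sigma_L$, and (6) gives the limit for $E_L$. ∎

### The kernels $h_{ij}$ on trees

**Notation 3.** The *cell* of $i$ is the part of the tree that can be reached from $i$ without passing another input location. Its total length is $\Lambda$, and $d$ is the distance from $i$ to a given nearest neighbor $j$.

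By (1), $h_{ij}$ is the voltage at $i$ when $j$ is held at $1$ and the other neighbors are held at $0$.

**Theorem 3.** *On a passive tree of cylinders:*

*i) every transfer kernel satisfies*

$$\limsup_{L\to\infty}E_L(h_{ij})^{1/L}\le\exp\Big(-\frac1{6\log_2(4\Lambda/d)}\Big);$$

*ii) there are absolute constants $C,c_0>0$ with the following property. Let the cell of $i$ be a uniform cable running from $j$ through $i$ to a sealed end. For every $\Lambda$ and almost every ratio $d/\Lambda<c_0$,*

$$\liminf_{L\to\infty}E_L(h_{ij})^{1/L}\ge\exp\Big(-\frac C{\ln(\Lambda/d)}\Big).$$

*Proof of i).* This is a contour argument of a standard kind. Treat $i$ as a node. At each unclamped node $v$ of the cell,

$$V_v\sum_eb_e\coth q\ell_e=\sum_e\frac{b_eV_{v(e)}}{\sinh q\ell_e},$$

where $v(e)$ is the other end of the edge $e$. For large $\operatorname{Re}q$, this gives $|V_v|\le3\max_ee^{-\ell_e\operatorname{Re}q}|V_{v(e)}|$. So $|V_v|e^{\operatorname{dist}(v,j)\operatorname{Re}q/2}$ is largest at $j$. Since $\operatorname{Re}q\ge\sqrt{|s|}/3$ for $|\arg s|\le3\pi/4$, we obtain

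$$|h_{ij}(s)|\le e^{-d\sqrt{|s|}/6}\qquad\text{for large }|s|\text{ in that sector.}$$

The poles of $h_{ij}(-\lambda)$ are simple and lie among the eigenvalues of the clamped cell. There are $\Lambda\sqrt\lambda/\pi+O(1)$ eigenvalues below $\lambda$. By the self-adjoint resolvent bound, at distance at least $\eta\le1$ from them we have $|h_{ij}(-\lambda)|\le C(1+|\lambda|)^2/\eta$.

Let $K$ be a large integer and $\lambda_0=(K/\Lambda)^2$. Choose $\lambda_1\in[\lambda_0,\lambda_0+1]$ at distance at least $1/(4K)$ from the eigenvalues. Let $B$ be the finite Blaschke product of $\operatorname{Re}\lambda>0$ with

- a zero at each eigenvalue below $\lambda_1$, and
- a zero of order $K$ at each point $4^m\lambda_0$, for $0\le m\le\log_2(\Lambda/d)$.

Its degree is at most $K\log_2(4\Lambda/d)$.

The bilinear form of the Hankel operator is $\frac1{2\pi\mathrm i}\int_{\mathrm i\mathbb R}h_{ij}(-\lambda)\hat f(\lambda)\hat f'(\lambda)\,d\lambda$, where $\hat f'$ is the transform of $f'$. Restrict $\hat f$ to $BH^2$, a subspace of codimension $\deg B$. We may then move the contour to the boundary of $\{|\lambda|>\lambda_1,\ |\arg\lambda|<\pi/4\}$. On this contour,

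$$|\hat f\hat f'|\le|B|\,\|f\|\,\|f'\|/(2\operatorname{Re}\lambda).$$

If $\mu\le|\lambda|\le4\mu$ and $|\arg\lambda|\le\pi/4$, then $|\lambda-\mu|\le\frac34|\lambda+\mu|$. So $|B|\le(3/4)^K$ on an initial part of the contour, which includes the circular arc and all points with $|\lambda|\le(K/d)^2$. On the rest we use the decay of $h_{ij}$. This yields $\sigma_{\deg B}=O(e^{-K/6})$, and (6) completes the proof.

*Proof of ii).* After rescaling, $h_{ij}=h_\theta$ with $\theta=\pi d/\Lambda$. By the Borel–Cantelli lemma, almost every $\theta$ satisfies $|\sin x_\nu\theta|\ge c_\theta(\nu+1)^{-2}$ for all $\nu$. Fix such a $\theta$, small enough, and put

$$\eta=\theta^{1/5},\qquad\delta=\theta^{3/10},\qquad Y=\tfrac12\ln(1/\eta),\qquad \xi_l=\tanh(Yl/N)\quad(1\le l\le N).$$

Then $\xi_l\le1-\eta$ and $|\xi_l-\xi_m|\ge\eta|l-m|/N$.

For $0\le\xi\le1-\eta$, the functions $1/(1-\xi w)$ are bounded in $\mathcal E$. By Lemma 3 they are the images under $T$ of a bounded family. Formula (10) extends by continuity to such functions. Hadamard's inequality therefore gives, for $0<t\le1$,

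$$|\det M(t)|\le C_1^N\pi_N(h_\theta),\qquad M_{lm}(t)=\sum_\nu\sin(x_\nu\theta)(t\xi_l\xi_m)^\nu=\frac1{2\mathrm i}\sum_\pm\frac{\pm e^{\pm\mathrm i\theta/2}}{1-e^{\pm\mathrm i\theta}t\xi_l\xi_m},$$

with $C_1$ independent of $N$ and $t$.

We compare $\det M(t)$ with the Cauchy determinant

$$Z(t)=\det\frac1{1-t\xi_l\xi_m}=\frac{t^{N(N-1)/2}\prod_{l<m}(\xi_l-\xi_m)^2}{\prod_{l,m}(1-t\xi_l\xi_m)}.$$

Expanding by rows writes $\det M(t)$ as an average of $2^N$ Cauchy determinants with unimodular coefficients. Hence $Q=\det M/Z$ is holomorphic on $|t|\le1$. Using $\ln(1+x)\le\sqrt x$, we find there that

$$|Q(t)|\le(1+\theta/\eta)^{N^2}\prod_{l<m}\Big(1+\frac{2\theta}{|\xi_l-\xi_m|}\Big)\le e^{C\theta^{2/5}N^2}.$$

By the Cauchy–Binet formula, $|Q(0)|=\prod_{\nu<N}|\sin x_\nu\theta|=e^{-o(N^2)}$.

In the unit disc slit along $[1-\delta,1]$, the slit has harmonic measure at least $\delta/\pi$ at $0$. The two-constants theorem therefore gives a point $t\in[1-\delta,1]$ with

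$$\ln|Q(t)|\ge-C\theta^{1/10}N^2-o(N^2).$$

At this point, $Z(t)\ge(1-\delta)^{N^2}(1+\delta/\eta)^{-N^2}Z(1)$. Moreover, since $\int_0^\infty\ln\coth x\,dx=\pi^2/8$,

$$Z(1)\ge\prod_{l<m}\tanh^2\frac{Y(m-l)}N\ge e^{-\pi^2N^2/(4Y)}.$$

Together these bounds give $\ln\pi_N\ge-CN^2/\ln(1/\theta)$ for large $N$, with $C$ absolute. The claim follows from $\pi_{2N}\le(\sigma_0\sigma_N)^N$ and $\sigma_N\le E_N$. ∎

## 3 Validation

We have run no simulations, but the theory can be compared with the fits reported by Wybo et al. (2015). At relative accuracy $10^{-8}$ they usually need between 10 and 20 exponentials, and their example kernel uses 10. For $\epsilon=10^{-8}$, the expression in Corollary 1 equals $9.17$. This agrees with the lower end of their range. The comparison is only indicative, since our result is asymptotic and uses absolute error, and their inputs are not equally spaced.

### Computational cost

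Consider a fixed tree with $n$ locations, in which all pairs of nearest neighbors are links that satisfy the hypotheses of Theorem 2. Fit each of the $2n-2$ kernels $k_{ij}$ in (4) separately to accuracy $\epsilon$. The least total number of exponentials is

$$(1+o(1))\,\frac{2n-2}{\kappa}\,\ln\frac1\epsilon\qquad(\epsilon\to0).$$

The leading term does not depend on lengths, radii or the number of gating variables.

The form (1) can be more expensive. In the example of Theorem 3 ii), the pair $i,j$ is a link, so $k_{ij}$ has rate $\rho$. Yet $h_{ij}=f_ik_{ij}$ asymptotically needs more exponentials by a factor of order $\ln(\Lambda/d)$. The factor $f_i$ has to be fitted once in either form, so there is a gain in keeping it out of the transfer kernels.

## 4 Summarizing remarks

We have shown that the Hankel operator of the kernel (9) is, up to a bounded surjection, a pairing across a ring domain bounded by logarithmic spirals. The modulus of this ring gives the constant $\rho$. An analysis of the surjection gives the prefactor, and hence the number of exponentials to within one for small tolerances.

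Total positivity extends the rate to all links that satisfy assumption (i) and are stable under clamp. For the kernels $h_{ij}$ on passive trees of cylinders, the worst-case number of exponentials has order $\ln(4\Lambda/d)\ln(1/\epsilon)$ as $\epsilon\to0$.

## 5 Discussion

The angle $\pi/4$ in our parallelogram also appears in control theory. There, the states of a rod that can be reached by boundary heating are those of a Bergman space on a square (Hartmann and Orsoni, 2021). We have not used that theorem, but Lemma 3 is a statement of the same kind in a different variable.

Our results have several limits. They are asymptotic in $L$, and we claim no uniformity in the parameters of the cable. They describe the best fit and do not show that vector fitting finds it.

They also concern transfer kernels only. On a tree of cylinders the input kernels $f_i$ behave like $s^{-1/2}$ at infinity, and singularities of this type are known to allow only root-exponential convergence (Newman, 1964; Widom, 1966). In a simulation that uses exponentials alone, the $f_i$ will therefore dominate the cost at very high accuracy. We have not analyzed the mixed scheme of Wybo et al., which handles short times by quadrature.

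Finally, we have not found the exact rate for a general $h_{ij}$. Even for $h_\theta$ with $\theta<\pi$, formula (10) is a sum of two rotated pairings, and the positivity used in Lemma 5 is lost.

## A Proof of Lemma 3

Let $u_0=\pi\sqrt2$. We identify $\Phi\in L^2(\partial\mathcal D)$ with the pair

$$F_\pm(u)=e^{\zeta/2}\Phi(e^\zeta),\qquad\zeta=ue^{\pm\mathrm i\pi/4},\quad0<u<u_0.$$

Then $2\pi\|\Phi\|^2=\|F_+\|^2+\|F_-\|^2$.

For $f\in L^2(0,\infty)$, put $\phi(x)=\sqrt{x/\pi}\,\hat f(x^2)$ on $|\arg x|\le\pi/4$, and $\phi_\pm(v)=\phi(ve^{\pm\mathrm i\pi/4})$. By Plancherel's theorem, $\|f\|^2=\|\phi_+\|^2+\|\phi_-\|^2$.

Call a bounded operator on $L^2(\partial\mathcal D)$, with values in any Hilbert space, *negligible* if it is compact on the functions that vanish on any fixed neighborhood of the corners. A negligible operator maps $e_m$ to a sequence that tends to $0$ in norm. This is because $e_m\to0$ weakly and $|e_m|=|e_0|$.

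**Boundedness for $a=0$.** Let $f\in C_c^\infty(0,\infty)$. Then $Tf=\sum_\nu\phi(x_\nu)w^\nu$ is entire. We use the residue method of Lindelöf (1905). For $\operatorname{Re}\zeta<0$ and $0<\operatorname{Im}\zeta<2\pi$,

$$\sum_\nu\phi(x_\nu)e^{x_\nu\zeta}=\Big(\int_0^{\infty e^{\mathrm i\pi/4}}-\int_0^{\infty e^{-\mathrm i\pi/4}}\Big)\frac{\phi(x)e^{x\zeta}}{1+e^{2\pi\mathrm ix}}\,dx .$$

By analytic continuation and continuity, this holds for $\operatorname{Re}\zeta\le\min(\operatorname{Im}\zeta,2\pi-\operatorname{Im}\zeta)$.

With $v=|x|$, the factor $1/(1+e^{2\pi\mathrm ix})$ is $1+O(e^{-u_0v})$ on the upper ray and $O(e^{-u_0v})$ on the lower ray. So the pair that represents $Tf$ satisfies

$$F_+(u)=e^{\mathrm i\pi/4}\int_0^\infty\phi_+(v)e^{\mathrm iuv}dv+\sum_\pm\int_0^\infty O\big(e^{-(u_0-u)v}\big)\phi_\pm(v)\,dv .$$

The conjugate formula holds for $F_-$.

By Plancherel's theorem, the first terms define an operator of norm at most $1$. The remainder is bounded, because the Laplace transform is bounded on $L^2(0,\infty)$. It is Hilbert–Schmidt on $u<u_0-\delta$ for each $\delta>0$, so its adjoint is negligible. Thus $T$ is a bounded map into $\mathcal E$, and $\limsup\|T^*e_m\|\le1$.

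**A right inverse for $a=0$.** Given $\Phi\in L^2(\partial\mathcal D)$, define

$$\phi(x)=\frac1{2\pi\mathrm i}\int\Phi(e^\zeta)e^{(1/2-x)\zeta}d\zeta$$

along the path $\pi-\mathrm i\pi\to0\to\pi+\mathrm i\pi$. This function is bounded in $|\arg x|\le\pi/4$. On the upper ray,

$$2\pi\mathrm i\,\phi_+(v)=e^{\mathrm i\pi/4}\int_0^{u_0}F_+(u)e^{-\mathrm iuv}du-e^{-\mathrm i\pi/4}\int_0^{u_0}F_-(u)e^{-uv}du,$$

and similarly on the lower ray.

The function $\lambda^{-1/4}\phi(\sqrt\lambda)$ is a bounded function divided by an outer function, and its boundary values are square integrable. It therefore lies in $H^2$ of the right half-plane. So $\phi$ comes from some $f=Z\Phi\in L^2(0,\infty)$.

The display shows that $Z$ is an operator of norm at most $1$ plus a negligible one. For $\Phi\in\mathcal E$, Cauchy's formula gives $\phi(x_\nu)=\Phi_\nu$, so $TZ\Phi=\Phi$. Hence $T$ is onto. The functions $f_m=ZP^{-1}\delta_m$ tend weakly to $0$ and satisfy $Af_m=\delta_m$ and $\limsup\|f_m\|\le1$.

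**The case $a>0$.** Write $T_a$ for $T$, so that $T_af=T_0(e^{-at}f)$. On functions supported in $[\delta,\infty)$, the series for $T_0$ converges in operator norm and so defines a compact operator. On $[0,\delta]$ we have $|1-e^{-at}|\le a\delta$. Thus $T_a-T_0$ is compact, and $T_a$ has closed range.

Let $B_\nu$ be the Blaschke product with zeros $x_\mu^2+a$ for $\mu\ne\nu$. Choosing $\hat f(\lambda)=B_\nu(\lambda)/(\lambda+1)$ makes $T_af$ a nonzero multiple of $w^\nu$. So the range is dense, and $T_a$ is onto. Compactness also gives $Af_m=\delta_m+o(1)$ and $\limsup\|T_a^*e_m\|\le1$.

**Conclusion.** We have $A^*\delta_m=T^*e_m$ and $\langle f_m,A^*\delta_m\rangle\to1$. Both vectors have norm at most $1+o(1)$, so $f_m-A^*\delta_m\to0$. Applying $A$ gives $AA^*\delta_m-\delta_m\to0$. ∎

## B Proof of Lemma 4

Let $\Pi_m$ project onto the coordinates $0,\dots,m-1$, and put $Q_m=I-\Pi_m$. Since $R$ is compact, $\|Q_mR\|$ and $\|RQ_m\|$ tend to $0$, and $J+\Pi_mR\Pi_m\to S$ in norm. So for large $m$ the sections $S_m=\Pi_mS\Pi_m$ have uniformly bounded inverses on the range of $\Pi_m$.

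If a bounded operator $H$ satisfies $H\delta_m\to0$, summing over columns gives

$$\|H\Delta Q_m\|=o(d_m^{1/2}),\qquad\|H\Delta^{-1}\Pi_{m+1}\|=o(d_m^{-1/2}).\tag{13}$$

This applies to $W-I$, to $W^{-1}-I$ and to $RJ$.

**Upper bound.** Let $\|f\|=1$ and $z=\Delta W^{1/2}f$. Impose the $m$ linear conditions $\Pi_mSz=0$. We have $\|Q_mz\|=O(d_m^{1/2})$ and $S_m\Pi_mz=-\Pi_mRQ_mz$, so $\|\Pi_mz\|=o(d_m^{1/2})$. Hence

$$Sz=Q_mSz=JQ_mz+Q_mRz,\qquad\|Q_mRz\|=o(d_m^{1/2}).$$

By (13), uniformly in $f$,

$$\|Xf\|\le\|W^{1/2}\Delta Q_m\|^2+o(d_m)=\|Q_m\Delta W\Delta Q_m\|+o(d_m)=(1+o(1))\,d_m.$$

The min–max principle gives $\sigma_m(X)\le(1+o(1))d_m$.

**Lower bound.** Put $Y=W^{-1/2}\Delta^{-1}\Pi_{m+1}$, so that $Y^*XY=S_{m+1}$. Compressing $X$ to the $(m+1)$-dimensional range of $Y$ gives

$$1/\sigma_m(X)\le\|YS_{m+1}^{-1}Y^*\|.$$

On the range of $\Pi_{m+1}$ we have $S_{m+1}^{-1}=J-S_{m+1}^{-1}\Pi_{m+1}RJ$. By (13), $\|Y\|^2=(1+o(1))/d_m$ and $\|RJY^*\|=o(d_m^{-1/2})$. So $1/\sigma_m(X)\le(1+o(1))/d_m$. ∎
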